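# Capacity Regions of Two Classes of Two-way Wiretap Channels with Feedback under One-sided Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the discrete memoryless two-way wiretap channel with uniform messages, where only the message of user 1 must be hidden from an external eavesdropper. First, an inner bound under strong secrecy is proved for every such channel. It contains the region of Qi, Chen, Vinck and Tang, and it removes the sum-rate constraint from the later region of Chen and Hayashi. Second, for injective deterministic links between the users and an arbitrary eavesdropper channel, the capacity region is determined for every number $b$ of transmission blocks and for unrestricted adaptive codes. On these channels the region of Qi et al. is exactly the case $b=1$. Third, a single-letter capacity region is obtained for noisy channels with a product structure and a degraded eavesdropper, when user 1 uses feedback between blocks and user 2 encodes its blocks independently. In one binary example the sum capacity is 2, while the earlier regions give at most 1.

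**Index Terms:** two-way wiretap channel, one-sided secrecy, feedback, secrecy capacity region, strong secrecy.

## I. Introduction

### A. Feedback in the wiretap channel

Wyner [1] found the secrecy capacity of the degraded wiretap channel, and Csiszár and Körner [2] treated the general case. Maurer [3] and Ahlswede and Csiszár [4] showed that public discussion can produce a secret key even against a stronger eavesdropper.

With feedback, the capacity of the degraded channel is known when the transmitter sees the receiver's output exactly [5] or has a secure rate-limited return link [6]. For noisy feedback, Bassi, Piantanida and Shamai [7] gave a lower bound in which a description of the feedback signal is turned into a key. Their matching upper bounds concern a wiretap channel accompanied by sources that are independent of it.

### B. Two-way wiretap channel

Tekin and Yener [9] added an eavesdropper to Shannon's two-way channel [8]. Feedback and key exchange were then studied under joint secrecy in [10]–[12].

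Qi, Chen, Vinck and Tang [13] required secrecy for user 1 only, measured over all blocks of the transmission. For a distribution $p(u_1,x_1)p(u_2,x_2)$, write $a=I(U_1;Y_2|X_2)$ and $r=I(U_2;Y_1|X_1)$. With time sharing left to a convex hull, their main theorem achieves

$$R_2\le r,\qquad R_1\le a+r-I(U_1U_2;Z),\qquad R_1\le a-I(U_1;Z) \tag{1}$$

under weak secrecy, provided that $r\ge I(U_2;Z)$. They showed that this is optimal for the XOR channel.

The best general region we know of is due to Chen and Hayashi [14, eq. (52)], [15]. It holds under strong secrecy, subject to three feasibility conditions, and reads

$$R_2\le r,\quad R_1\le a+r-I(U_1U_2;Z),\quad R_1\le a,\quad R_1+R_2\le a+r-I(U_1;Z). \tag{2}$$

The last constraint appears because user 2 spends part of its rate on sending a key. In [15], Hayashi and Chen also prove a converse for non-adaptive codes on a family of binary channels with noiseless cross-links. They identify the non-adaptive capacity region of one member of that family.

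### C. Contributions and organization

We prove three results.

- Theorem 1 holds for every channel. It removes the last constraint of (2) and the feasibility conditions, and it adds key drawn from the channel noise.
- Theorem 2 concerns injective deterministic links, which include all noiseless cross-links, with any eavesdropper channel. It gives the capacity region for each number of blocks and for unrestricted adaptation by both users.
- Theorem 3 concerns noisy channels that we call separable, in which the eavesdropper is degraded. It shows that Theorem 1 is optimal among block-feedback codes, a class that contains the codes of [13] and [15]. For a subclass of these channels the converse allows more adaptation.

Several ingredients come from earlier work. One message protects another in [16] and [17]. Keys are distilled from feedback in [5], and from rate-limited descriptions in [7] and [18]. Our converses use conditional independence given a shared transcript, as in [3], [4] and the dependence-balance method [19], [20]. The product structure in Theorem 3 extends that of the "simple" functionalities of [21]. Its auxiliary variable, built from past feedback and future outputs, follows an idea from causal state communication [22].

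Section II defines the model, Section III states the results, and Section IV evaluates them on binary-input channels. The longer proofs are in the appendices.

## II. System Model

The channel $W(y_1,y_2,z|x_1,x_2)$ is memoryless with finite alphabets. User $k$ sends $X_k$ and receives $Y_k$, and the eavesdropper receives $Z$. Logarithms are to base 2.

In a code of length $N$, user $k$ holds $S_k$, which consists of a uniform message $M_k$ and finite-valued private randomness. The variables $S_1$ and $S_2$ are independent. The input $X_{k,i}$ is a function of $(S_k,Y_k^{i-1})$, and user $k$ estimates the other message from $(S_k,Y_k^N)$. Let $P_e$ be the probability that either estimate is wrong. We distinguish three classes of codes.

- An *adaptive code* has no further restriction.
- A *$b$-block code* has $N=bn$. In each block of length $n$, the inputs of user $k$ depend only on $S_k$ and on its outputs in earlier blocks. Thus $b=1$ means no feedback.
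- A *block-feedback code* is a $b$-block code, for any $b$, in which $S_2$ consists of independent parts $S_2(1),\dots,S_2(b)$ and the $j$-th input block of user 2 is a function of $S_2(j)$.

We write $\mathbf Z(j)$ for the $j$-th block of $Z^N$ and $\mathbf Z^{j-1}$ for the blocks before it, and likewise for other sequences.

**Definition 1.** A nonnegative pair $(R_1,R_2)$ is achievable in a class of codes if the class contains a sequence of codes with $N\to\infty$ such that

$$\liminf \tfrac1N H(M_k)\ge R_k\quad(k=1,2),\qquad P_e\to0,\qquad I(M_1;Z^N)\to0 .$$

The capacity regions of the three classes are denoted by $\mathcal R^{\rm ad}$, $\mathcal R_b$ and $\mathcal R^{\rm bf}$.

**Remark 1.** Our converses use only $I(M_1;Z^N)=o(N)$, so the capacity results also hold under weak secrecy. As in [13]–[15], the message $M_2$ is unprotected but is not handed to the eavesdropper. Our codes rely on its uniformity.

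## III. Main Results

### A. An inner bound for every channel

We begin with a lemma that bounds the leakage over all blocks.

A *module* is a pair of non-adaptive stochastic encoders of length $n$, together with a key function. User 1 encodes two bit strings $M'$ and $L$, and user 2 encodes $M_2$. User 1 then computes a bit string $K$ from its strings, its local randomness and its outputs in that block. Any of the strings may be empty. When $M',L,M_2$ are independent and uniform, the *defect* of the module is

$$\eta=|M'|+|K|-H(M',K|Z^n),$$

where $|\cdot|$ denotes the length of a string.

**Lemma 1.** Run $b$ modules in succession, with defects $\eta_1,\dots,\eta_b$ and fresh local randomness. Let all strings $M'(j),M''(j),M_2(j)$ be independent and uniform, and set

$$L(j)=M''(j)\oplus K^*(j).$$

Here $K^*(j)$ consists of bits of $K(1),\dots,K(j-1)$ in positions fixed in advance, and no position is used twice. Then the blocks are independent, and each has the law of its module run alone. Moreover, $M=(M'(j),M''(j))_{j\le b}$ satisfies

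$$I(M;Z^N)\le\eta_1+\dots+\eta_b .$$

*Proof.* See Appendix A.

Let $\mathcal P$ be the set of distributions

$$p(q)\,p(u_1,x_1|q)\,p(u_2,x_2|q)\,W(y_1,y_2,z|x_1,x_2)\,p(v|q,u_1,u_2,x_1,y_1)$$

with finite auxiliary alphabets. Write $U=(U_1,U_2)$ and define

$$\begin{aligned}
a&=I(U_1;Y_2|X_2Q),& w&=I(V;X_1Y_1|UX_2Y_2Q),\\
r&=I(U_2;Y_1|X_1Q),& \kappa&=a+r+I(V;X_2Y_2|UQ)-I(UV;Z|Q).
\end{aligned}$$

**Theorem 1.** For any two-way wiretap channel, let $\mathcal R^{\rm In}$ be the closure of the set of nonnegative pairs that satisfy

$$R_2\le r,\qquad R_1\le\min\{a-w,\ \kappa\} \tag{3}$$

for some $p\in\mathcal P$. Then $\mathcal R^{\rm In}\subseteq\mathcal R^{\rm bf}$.

*Proof.* See Appendix B.

The scheme works as follows.

- User 2 devotes its whole rate to its message.
- After each block, user 1 decodes the index of user 2 and describes its own observations by a $V$-codeword.
- User 1 hashes its own index, the decoded index and the description index into a key and a bin number.
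- In the next block it sends the bin number and a message encrypted with the key. User 2 uses the bin number to reconstruct the key.

**Corollary 1.** For every channel, $\mathcal R^{\rm In}$ contains the closed convex hulls of the regions (1) and (2).

*Proof.* With $Q$ and $V$ constant, (3) consists of the first three constraints of (2), and (1) also implies these. The variable $Q$ makes $\mathcal R^{\rm In}$ convex. ∎

### B. Capacity of injective channels for every number of blocks

**Definition 2.** A channel is *injective* if there are functions $T_1=t_1(X_1)$ and $T_2=t_2(X_2)$ such that

$$Y_1=\phi_1(X_1,T_2),\qquad Y_2=\phi_2(X_2,T_1),$$

where each $\phi_k$ is one-to-one in its second argument. The eavesdropper channel $p(z|x_1,x_2)$ is arbitrary.

For a distribution $p(q)p(x_1|q)p(x_2|q)$ on such a channel, put

$$a=H(T_1|Q),\quad r=H(T_2|Q),\quad \sigma=H(T_1|ZQ),\quad \kappa=H(T_1T_2|ZQ).$$

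The values $a,r,\kappa$ agree with those of Theorem 1 for $U_k=T_k$ and constant $V$.

**Theorem 2.** Let the channel be injective.

(a) For every $b\ge1$, the region $\mathcal R_b$ is the set of nonnegative pairs that satisfy

$$bR_2\le\sum_{j=1}^b r_j,\qquad bR_1\le\min_{1\le \ell\le b}\Big\{\sum_{j<\ell}\kappa_j+\sigma_\ell+\sum_{j>\ell}a_j\Big\} \tag{4}$$

for some distributions $p_1,\dots,p_b$ of the above form. The subscript $j$ denotes evaluation under $p_j$.

(b) The regions $\mathcal R^{\rm ad}$ and $\mathcal R^{\rm bf}$ both equal the set of nonnegative pairs that satisfy

$$R_2\le H(T_2|Q),\qquad R_1\le\min\{H(T_1|Q),\ H(T_1T_2|ZQ)\} \tag{5}$$

for some such distribution.

In both parts $|\mathcal Q|\le5$ suffices.

*Proof.* See Appendix C.

**Corollary 2.** On an injective channel, the convex hull of (1) equals the region $\mathcal R_1$ without feedback. No pair in the closed convex hull of (2) has a larger sum rate than the largest sum rate in $\mathcal R_1$.

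*Proof.* For any $p(u_1,x_1)p(u_2,x_2)$ we have $I(U_2;Y_1|X_1)\le H(T_2)$ and

$$I(U_1;Y_2|X_2)-I(U_1;Z)=I(U_1;T_1)-I(U_1;Z)\le I(U_1;T_1|Z)\le H(T_1|Z).$$

This gives the second claim and one inclusion in the first. For $U_k=T_k$ both bounds are equalities, the side condition of (1) holds, and the middle constraint of (1) is redundant because $\kappa\ge\sigma$. ∎

### C. Capacity of separable noisy channels

**Definition 3.** A channel is *separable* if its outputs can be written as $Y_1=(C,E,G)$, $Y_2=(C,F)$ and $Z=(Z',Z'')$ with

$$W=\alpha(x_1,c,f,g)\,\beta(x_2,c,e)\,p(z'|c,f)\,p(z''|c,e) \tag{6}$$

for some nonnegative functions $\alpha$ and $\beta$. Each user may first relabel its output in a way that is invertible given its own input.

Both users see $C$. Beyond $C$, user 1 hears $E$ from user 2, and user 2 hears $F$ from user 1. The variable $G$ is a noisy echo that may be correlated with $F$ in any way. The class includes the following cases.

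- User 1 learns $X_2$, the law $p(f,g|x_1,x_2)$ is arbitrary, and $Z$ is a noisy function of $(X_2,F)$. Take $C=X_2$.
- User 2 learns $X_1$, the law $p(e|x_1,x_2)$ is arbitrary, and $Z$ is a noisy function of $(X_1,E)$. Take $C=X_1$.
- The links $p(f,g|x_1)$ and $p(e|x_2)$ are arbitrary, and the eavesdropper taps $F$ and $E$ through separate noisy channels. Take $C$ constant.

**Theorem 3.** For a separable channel, let $\mathcal R^*$ be the set of nonnegative pairs that satisfy

$$\begin{aligned}
R_2&\le I(X_2;Y_1|X_1Q),\\
R_1&\le I(X_1;Y_2|X_2Q)-I(V;G|X_1Y_2Q),\\
R_1&\le H(C|ZQ)+I(X_2;E|CZQ)+I(X_1V;F|CZQ)
\end{aligned}\tag{7}$$

for some $p(q)p(x_1|q)p(x_2|q)p(v|q,x_1,c,g)$ with $|\mathcal Q|\le4$ and $|\mathcal V|\le|\mathcal X_1||\mathcal C||\mathcal G|+2$.

(a) $\mathcal R^{\rm bf}=\mathcal R^*$.

(b) Suppose that $E$ is constant. Then $\mathcal R^*$ is also the capacity region of the larger class of codes in which user 1 adapts without restriction and $X_{2,i}$ is any function of $(S_2,C^{i-1})$. If $F$ is constant as well, then $\mathcal R^{\rm ad}=\mathcal R^*$.

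*Proof.* See Appendix D.

Theorem 3 makes no claim about codes in which the encoder of user 2 reads $F$.

## IV. Numerical Examples

All inputs in this section are binary.

### A. A fully exposed forward link

Let $Y_1=X_2$ and $Y_2=Z=X_1$. Then $\sigma=0$, and uniform inputs give the maximal values $a=r=\kappa=1$. By Theorem 2,

$$\mathcal R_b=[0,1-1/b]\times[0,1],\qquad\mathcal R^{\rm ad}=[0,1]^2 .$$

By Corollary 2, region (1) has $R_1=0$, and region (2) has $R_1+R_2\le1$.

### B. Adder channel with erasures at the eavesdropper

Let $Y_1=Y_2=X_1+X_2$, and let $Z$ be this sum erased with probability $\epsilon$. For independent inputs put $\mu=H(X_1|X_1+X_2)$, and let $s$ and $t$ be the probabilities of the input pairs $(1,0)$ and $(0,1)$. Independence gives $st\le1/16$. The binary entropy function satisfies $h_2(x)\le2\sqrt{x(1-x)}$, so

$$\mu=(s+t)\,h_2\!\Big(\frac{s}{s+t}\Big)\le2\sqrt{st}\le\tfrac12 .$$

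For constant $Q$ we have

$$\sigma=(1-\epsilon)\mu+\epsilon H(X_1),\qquad \kappa=\sigma+\epsilon H(X_2).$$

Uniform inputs therefore maximize $a,r,\sigma,\kappa$ simultaneously. Hence $\mathcal R_b$ is the rectangle

$$R_2\le1,\qquad R_1\le\frac1b\cdot\frac{1+\epsilon}2+\frac{b-1}{b}\min\Big\{1,\frac{1+3\epsilon}2\Big\},$$

and $\mathcal R^{\rm ad}$ is its limit as $b\to\infty$. For $\epsilon=1/3$ and $R_2=1$, the largest values of $R_1$ are as follows.

| Region (1) | Region (2) | $\mathcal R_2$ | $\mathcal R_b$ | $\mathcal R^{\rm ad}$ |
|---|---|---|---|---|
| $2/3$ | at most $2/3$ | $5/6$ | $1-1/(3b)$ | $1$ |

The case $\epsilon=0$ is the adder channel of [13]. Its capacity region is $[0,\tfrac12]\times[0,1]$, with or without feedback.

### C. Adder channel with erasures at one user

Now let one user receive the sum exactly, while the other receives it erased with probability $\nu$. The eavesdropper sees a further erased copy of the noisy output, with total erasure probability $\epsilon\ge\nu$.

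This channel is separable with constant $G$, so $V$ has no effect in (7). If user 2 has the noisy output, the last bound of (7) for constant $Q$ equals

$$(1-\nu)H(X_1)+H(X_2)-(1-\epsilon)H(X_1+X_2)=(\epsilon-\nu)H(X_1)+\epsilon H(X_2)+(1-\epsilon)\mu .$$

If user 1 has it, $X_1$ and $X_2$ change places. Uniform inputs are again optimal, and $\mathcal R^{\rm bf}$ is a rectangle with the following sides.

| Noisy output at | Largest $R_1$ | Largest $R_2$ |
|---|---|---|
| user 2 | $\min\{1,(1+3\epsilon)/2\}-\nu$ | $1$ |
| user 1 | $\min\{1,(1+3\epsilon)/2-\nu\}$ | $1-\nu$ |

The binary multiplying channel of [13] belongs to neither of our classes, and we do not determine its capacity region.

## Appendix A: Proof of Lemma 1

Let $\Theta(j)$ collect $M'(j)$, $L(j)$, $M_2(j)$, the local randomness, the inputs, the outputs and the key of block $j$. The string $M''(j)$ is uniform and independent of $M'(j)$, $M_2(j)$ and all earlier blocks. Hence $(M'(j),L(j),M_2(j))$ is uniform and independent of $\Theta(1),\dots,\Theta(j-1)$. Since the channel is memoryless, the first claim follows.

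Let $\tilde K(j)$ be the bits of $K(j)$ that are used, and let $\tilde M(j)$ be the message bits that they encrypt. The pairs $(M'(j),\tilde M(j))$ form a rearrangement of $M$. Also, $\tilde M(j)\oplus\tilde K(j)$ consists of bits of $L(j+1),\dots,L(b)$. Thus the $j$-th pair is a function of $\Theta(j),\dots,\Theta(b)$. The chain rule, applied from the last pair to the first, gives

$$\begin{aligned}
H(M|Z^N)&\ge\sum_j H\big(M'(j),\tilde M(j)\,\big|\,Z^N,\Theta(j+1),\dots,\Theta(b)\big)\\
&=\sum_j H\big(M'(j),\tilde K(j)\,\big|\,\mathbf Z(j)\big)\\
&\ge\sum_j\big(|M'(j)|+|\tilde K(j)|-\eta_j\big)=H(M)-\sum_j\eta_j .
\end{aligned}$$

The second line uses the independence of the blocks. The third holds because deleting a bit lowers an entropy by at most one. ∎

## Appendix B: Proof of Theorem 1

### A. Tools

We call a quantity *negligible* if it is at most $2^{-cn}$ for some $c>0$ and all large $n$. Total variation distance is denoted by $d$, and string lengths are rounded to integers. We use three standard facts.

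**(T1) Soft covering** [23, Sec. VII]. Let $(A,B)\sim P$, and draw $A_1,\dots,A_m$ independently from $P_A$. For every $\tau$,

$$\mathbb E\,d\Big(\frac1m\sum_{l}P_{B|A=A_l},\,P_B\Big)\le\Pr\Big\{\log\frac{P(B|A)}{P(B)}>\tau\Big\}+\frac12\sqrt{2^\tau/m}.$$

**(T2) Hashing**, a form of privacy amplification [24]. Let $(A,B)\sim P$, let $\psi(A)$ take at most $2^t$ values, and let $h$ be a uniformly random function into $\{0,1\}^m$. For every distribution $\pi$ and every $\lambda$,

$$\mathbb E\,d\big(P_{h(A),\psi(A),B},\ \mathrm{unif}\times P_{\psi(A),B}\big)\le\Pr\{P(A,B)>2^{-\lambda}\pi(B)\}+\tfrac12\,2^{(m+t-\lambda)/2}.$$

To check this, remove the exceptional event, at the cost of the first term. The remaining mass of each value $(k,s,y)$ of $(h(A),\psi(A),B)$ has variance at most $2^{-m-\lambda}\pi(y)P_{\psi(A),B}(s,y)$. Summing the standard deviations and applying the Cauchy–Schwarz inequality gives the second term.

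**(T3) Continuity.** Two distributions on a set $\mathcal A$ at distance $\theta$ have entropies that differ by at most $\theta\log|\mathcal A|+h_2(\theta)$. Our alphabets have size $2^{O(n)}$. So a module has negligible defect whenever $(M',K,Z^n)$ is at negligible distance from a law under which $(M',K)$ is uniform and independent of $Z^n$.

### B. Codebook generation

Pairs with $R_1=0$ need only the channel code of user 2 described below. Otherwise, fix $p\in\mathcal P$ and $\delta>0$ with $0<R_1\le\min\{a-w,\kappa\}-5\delta$. The Markov chain $V-(Q,U,X_1,Y_1)-(X_2,Y_2,Z)$ gives

$$w=I(V;X_1Y_1|UQ)-I(V;X_2Y_2|UQ).$$

Choose the rates

$$\rho_1=a-\delta,\quad\rho_2=\max\{r-\delta,0\},\quad\rho_3=I(V;X_1Y_1|UQ)+\delta,\quad\rho_J=w+2\delta .$$

Let $l_k$ range over strings of $n\rho_k$ bits for $k=1,2,3$, and write $l=(l_1,l_2,l_3)$. Generate the following objects.

- Draw $q^n$ i.i.d. from $p(q)$.
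- For $k=1,2$, draw the codewords $u_k^n(l_k)$ independently from $\prod_i p(u_{k,i}|q_i)$.
- Draw the codewords $v^n(l)$ independently from $\prod_i p(v_i|q_i,u_{1,i}(l_1),u_{2,i}(l_2))$.
- Draw a uniformly random function $h$ that maps $l$ to $nR_1$ key bits and $n\rho_J$ bin bits.

### C. Encoding and decoding in one module

The string $M'$ is empty, and $L$ has $n(R_1+\rho_J)\le n\rho_1$ bits. User 1 extends $L$ by uniform private bits to an index $L_1$. User 2 sets $L_2=M_2$. User $k$ generates its input from $u_k^n(L_k)$ through the memoryless channel $p(x_k|q,u_k)$.

User 2 decodes $L_1$ from $(X_2^n,Y_2^n)$. It looks for the unique codeword whose information density with this observation, given $q^n$, exceeds $n(a-\delta/2)$. Averaged over codebooks, the density of the true codeword is a sum of i.i.d. terms of mean $a$, so it fails the test with negligible probability. Any other codeword passes with probability at most $2^{-n(a-\delta/2)}$. The average error probability is therefore negligible. In the same way, user 1 obtains an estimate $\hat L_2$ with negligible average error probability.

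For a fixed codebook, define an ideal law $\bar P$. Under $\bar P$ the triple $(L_1,L_2,L_3)$ is uniform, and the inputs and outputs are generated from the selected codewords through the memoryless channel

$$p(x_1,y_1,x_2,y_2,z|q,u,v)=p(x_1,y_1|q,u,v)\,p(x_2,y_2,z|q,u,x_1,y_1). \tag{8}$$

In the actual module, user 1 draws $L_3$ from $\bar P(l_3|L_1,\hat L_2,X_1^n,Y_1^n)$, choosing arbitrarily where this is undefined. This is the likelihood encoder of [25]. It then outputs

$$K=(K_0,J)=h(L_1,\hat L_2,L_3).$$

### D. Reliability and leakage in one module

Let $P^\circ$ be the law of the module with $\hat L_2$ replaced by $L_2$. The actual module can be coupled with $P^\circ$ so that they differ only when $\hat L_2\ne L_2$.

By (8), the laws $P^\circ$ and $\bar P$ have the same conditional distribution of all other variables given $(L_1,L_2,X_1^n,Y_1^n)$. Their distance is thus the distance between these marginals. Apply (T1) conditionally on $(q^n,u_1^n(l_1),u_2^n(l_2))$, with $\tau=n(\rho_3-\delta/2)$. It shows that $\mathbb E\,d(P^\circ,\bar P)$ is negligible. It therefore suffices to prove the next two estimates under $\bar P$.

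*Recovery of the key.* Suppose that user 2 knows $(L_1,L_2,J)$. It looks for the unique $l_3$ in bin $J$ whose codeword has information density above

$$\tau'=n\big(I(V;X_2Y_2|UQ)-\delta/2\big)$$

with $(X_2^n,Y_2^n)$, given $(q^n,u_1^n,u_2^n)$. The true index fails this test with negligible average probability. The other codewords are conditionally independent of the observation. The probability that one of them lies in the bin and passes is at most $2^{n(\rho_3-\rho_J)-\tau'}=2^{-n\delta/2}$. So user 2 recovers $K_0$.

*Secrecy of the key.* Apply (T2) with $A=(L_1,L_2,L_3)$, $B=Z^n$, $t=0$, $\pi=\prod_i p(z_i|q_i)$ and

$$\lambda=n\big(\rho_1+\rho_2+\rho_3-I(UV;Z|Q)-\delta\big)\ge n(\kappa+w-2\delta).$$

The exceptional event is

$$\sum_i\log\frac{p(Z_i|q_i,U_i,V_i)}{p(Z_i|q_i)}>n\big(I(UV;Z|Q)+\delta\big).$$

Averaged over codebooks the summands are i.i.d., so this event has negligible probability. The hash has length $n(R_1+\rho_J)\le n(\kappa+w-3\delta)$, so the second term of (T2) is negligible too.

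Fix a codebook and a hash for which the sum of all these error probabilities and distances is at most its mean. By (T3), the resulting module has negligible defect.

### E. Transmission over $b$ blocks

Use this module in every block. In block 1, user 1 fills $L_1$ with private random bits. For $j\ge2$, let $D(j)$ be independent uniform strings of $n\rho_J$ bits, known for the moment to both users, and set

$$L(j)=\big(M_1(j)\oplus K_0(j-1),\ D(j)\oplus J(j-1)\big).$$

User 2 decodes $L(j)$, removes $D(j)$ to obtain $J(j-1)$, reconstructs $K_0(j-1)$, and decrypts $M_1(j)$.

Lemma 1 applies with $M''(j)=(M_1(j),D(j))$. Write $D=(D(j))_{j\ge2}$. Since $I(M_1;Z^N|D)\le I(M_1D;Z^N)$, the lemma and a union bound give

$$P_e+I(M_1;Z^N|D)\le b\,2^{-cn}$$

for some $c>0$ and all large $n$. Some value of $D$ does at least as well as this average, and we build that value into the code.

The result is a block-feedback code with rates $((1-1/b)R_1,\rho_2)$. Take $b=n\to\infty$. Letting $\delta\to0$ along a diagonal sequence completes the proof. ∎

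## Appendix C: Proof of Theorem 2

### A. Achievability

Fix $p_1,\dots,p_b$. Block $j$ will protect rate $\sigma_j$ directly, carry an encrypted message of rate $\xi_j$, and produce key at rate $\kappa_j-\sigma_j$. Define $\Lambda_0=0$ and

$$\Lambda_j=\min\Big\{\Lambda_{j-1}+a_j-\sigma_j,\ \sum_{i<j}(\kappa_i-\sigma_i)\Big\},\qquad \xi_j=\Lambda_j-\Lambda_{j-1}.$$

Then $0\le\xi_j\le a_j-\sigma_j$, and the key used up to block $j$ never exceeds the key produced before block $j$. Unrolling the recursion gives

$$\Lambda_b=\min_{1\le\ell\le b}\Big\{\sum_{j<\ell}(\kappa_j-\sigma_j)+\sum_{j>\ell}(a_j-\sigma_j)\Big\}.$$

Hence $\sum_j(\sigma_j+\xi_j)$ equals the minimum in (4).

We build the module for block $j$ by inverting random binnings, as in [26], and drop the subscript $j$. Fix $0<\theta<1$, and let $(Q^n,X_1^n,X_2^n,Z^n)$ be i.i.d. under $p_j$. With independent uniformly random functions $h_1,\dots,h_4$, define

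$$M'=h_1(T_1^n),\quad L=h_2(T_1^n),\quad M_2=h_3(T_2^n),\quad K=h_4(T_1^n,T_2^n).$$

Their lengths are $n\theta\sigma$, $n\theta\xi$, $n\theta r$ and $n\theta(\kappa-\sigma)$. The first three are rounded down and the last is rounded up.

Apply (T2) with $\pi=P_B$ and with $\lambda/n$ slightly below the relevant conditional entropy. Up to negligible average distance, it gives the following statements, each of which is trivial for an empty string.

- $(M',L)$ is uniform given $Q^n$, because its rate is at most $\theta a$.
- $M_2$ is uniform given $Q^n$, because its rate is $\theta r$.
- $M'$ is uniform given $(Q^n,Z^n)$, because its rate is $\theta\sigma$.
- $K$ is uniform given $(M',Q^n,Z^n)$, because $M'$ and $K$ have total rate $\theta\kappa$. Here $\psi=h_1$.

Fix $q^n$ and the four functions so that all four distances are negligible.

Given uniform strings, user 1 draws $X_1^n$ from $\prod_i p(x_{1,i}|q_i)$ conditioned on the prescribed values of $(M',L)$. User 2 does the same for $M_2$. If the conditioning event has probability zero, the user sends a fixed sequence. The law of this module is at negligible distance from the product law above.

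By injectivity, both users know $(T_1^n,T_2^n)$ at the end of the block. They decode and compute $K$ by evaluating the four functions. The error probability is negligible, and so is the defect by (T3). Lemma 1 now gives a block-feedback code with $b$ blocks, and $\theta\to1$ yields (4).

If all $p_j$ are equal, the minimum in (4) is $\sigma+(b-1)\min\{a,\kappa\}$. Letting $b\to\infty$ yields (5).

### B. Converse

Write $\lesssim$ for an inequality that holds up to an additive $o(N)$. Consider a $b$-block code, and put $C=(T_1,T_2)$.

By induction on $j$, the block $\mathbf X_k(j)$ is a function of $(S_k,\mathbf C^{j-1})$. Each event $\{\mathbf C^{j-1}=\mathbf c\}$ is therefore the intersection of an event about $S_1$ with an event about $S_2$. Consequently,

$$(S_1,\mathbf X_1(j))\ \text{ and }\ (S_2,\mathbf X_2(j))\ \text{ are independent given }\mathbf C^{j-1}. \tag{9}$$

For the same reason, $S_1$ and $S_2$ are independent given $C^N$.

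Choose a position uniformly in block $j$, and let $Q$ consist of this position and $\mathbf C^{j-1}$. Let $p_j$ be the law of $Q$ and the two inputs at that position. By (9), it has the required form.

The view of user $k$ is a function of $(S_k,C^N)$. Fano's inequality and the conditional independence of $S_1$ and $S_2$ give $NR_k\lesssim I(M_k;C^N)$. By (9),

$$I(M_k;\mathbf C(j)|\mathbf C^{j-1})=I(M_k;\mathbf T_k(j)|\mathbf C^{j-1}). \tag{10}$$

The right side is at most $na_j$ for $k=1$ and at most $nr_j$ for $k=2$. This proves the bound on $R_2$. For any $\ell$, use (10) in the blocks $j\ge\ell$ to obtain

$$\begin{aligned}
I(M_1;C^N)&\le I(M_1;\mathbf C^{\ell-1},\mathbf T_1(\ell))+n\sum_{j>\ell}a_j\\
&\le I(M_1;Z^N)+H(\mathbf C^{\ell-1},\mathbf T_1(\ell)|Z^N)+n\sum_{j>\ell}a_j\\
&\le I(M_1;Z^N)+n\Big(\sum_{j<\ell}\kappa_j+\sigma_\ell+\sum_{j>\ell}a_j\Big).
\end{aligned}\tag{11}$$

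The last step uses the chain rule and drops conditioning.

The vector $(a,r,\sigma,\kappa)$ is an average over $q$ of a continuous function of a product input distribution. Carathéodory's theorem gives $|\mathcal Q|\le5$, and compactness allows passage to the limit. This proves (a).

An adaptive code is an $N$-block code with $n=1$. Apply (11) with $\ell=1$ and with $\ell=N$, and use $\sigma\le\min\{a,\kappa\}$. This gives

$$NR_1\lesssim\sum_j a_j,\qquad NR_1\lesssim\sum_j\kappa_j,\qquad NR_2\lesssim\sum_j r_j .$$

Adding a uniform index $j$ to $Q$ and reducing its alphabet as before proves (b). ∎

## Appendix D: Proof of Theorem 3

### A. Achievability

Put $\Omega=(C,E,F)$. Under any distribution allowed in (7), the factorization (6) shows that

$$(X_1,F,G,V,Z')\ \text{ and }\ (X_2,E,Z'')\ \text{ are independent given }(C,Q). \tag{12}$$

Apply Theorem 1 with $U_k=X_k$ and with $(V,C)$ in place of $V$. By (12),

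$$w=I(V;G|X_1Y_2Q),\qquad r=I(X_2;\Omega|Q),\qquad a=I(X_1;\Omega|X_2Q),$$

and $I(VC;Y_2|X_1X_2Q)=I(VC;\Omega|X_1X_2Q)$. Since $Z$ is generated from $\Omega$,

$$\kappa=I(X_1X_2VC;\Omega|Q)-I(X_1X_2VC;Z|Q)=I(X_1X_2VC;\Omega|ZQ).$$

By (12), this is the last bound in (7), so $\mathcal R^*$ is achievable. For the converse we record the equivalent form

$$\kappa=H(\Omega|ZQ)-H(E|X_2CZ''Q)-H(F|X_1VCZ'Q). \tag{13}$$

### B. Auxiliary variables for the converse

We treat (a) and (b) together. In both cases $X_{2,i}$ is a function of $(S_2,C^{i-1})$, and no encoder reads $F$. Define

$$B_i=(C_i,E_i),\qquad A_i=(S_1,Y_1^i),\qquad V_i=(A_{i-1},B_i,\Omega_{i+1}^N).$$

Equivalently, $V_i=(S_1,B^N,G^{i-1},F_{i+1}^N)$. Let $Q_i$ be constant in case (a), and let $Q_i=C^{i-1}$ in case (b). Then $X_{1,i}$, $C_i$ and $Q_i$ are functions of $V_i$.

The joint law up to any time $t$ is

$$p(s_1)p(s_2)\prod_{i\le t}\alpha(x_{1,i},c_i,f_i,g_i)\,\beta(x_{2,i},c_i,e_i)\,p(z_i'|c_i,f_i)\,p(z_i''|c_i,e_i). \tag{14}$$

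Three facts can be read from it.

- **(F1)** Given $B^t$, the variable $S_2$ is independent of $(S_1,F^t,G^t,Z^t)$. Indeed, the factors that contain $s_2$ involve only $s_2$ and $b^t$.
- **(F2)** Given $A_N$ and all $F_t$ with $t\ne i$, the law of $F_i$ is proportional to $\alpha(X_{1,i},C_i,\cdot,G_i)$. Indeed, once $z^N$ is summed out, $f_i$ occurs in no other factor.
- **(F3)** Given $(A_{i-1},\Omega_i)$, the law of $G_i$ is proportional to $\alpha(X_{1,i},C_i,F_i,\cdot)$. This follows from (14) with $t=i$.

The inputs $X_{1,i}$ and $X_{2,i}$ are independent given $Q_i$. In case (a), this holds because $S_2(j)$ is independent of $S_1$ and the earlier blocks. In case (b), it follows from (F1).

### C. The bound on $R_2$

By Fano's inequality,

$$NR_2\lesssim I(S_2;A_N)=\sum_i I(S_2;Y_{1,i}|A_{i-1})\le\sum_i I(X_{2,i};Y_{1,i}|X_{1,i}Q_i). \tag{15}$$

The last step holds because $A_{i-1}$ determines $(X_{1,i},Q_i)$ and $(S_2,A_{i-1})$ determines both inputs.

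### D. The first bound on $R_1$

Fano's inequality and (F1) give $NR_1\lesssim I(S_1;S_2\Omega^N)=I(S_1;\Omega^N)$. Define

$$\Delta_i=I(A_i;\Omega_{i+1}^N|B^i),$$

so that $\Delta_0=I(S_1;\Omega^N)$ and $\Delta_N=0$. Fix $i$, and abbreviate $A=A_{i-1}$ and $\Omega_+=\Omega_{i+1}^N$. The chain rule gives

$$\Delta_{i-1}=I(A;\Omega_i|B^{i-1})+I(A;\Omega_+|B^iF_i).$$

By (F2), $I(F_i;\Omega_+|A_i)=0$. Therefore

$$\Delta_i=I(AG_iF_i;\Omega_+|B^i)\ge I(A;\Omega_+|B^iF_i)+I(G_i;\Omega_+|A\Omega_i).$$

Subtracting, we obtain

$$\Delta_{i-1}-\Delta_i\le I(A;\Omega_i|B^{i-1})-I(G_i;\Omega_+|A\Omega_i).$$

By (F1), $A$ and $X_{2,i}$ are independent given $B^{i-1}$. Since $Q_i$ is a function of $B^{i-1}$,

$$I(A;\Omega_i|B^{i-1})\le I(A;\Omega_i|X_{2,i}B^{i-1})\le I(X_{1,i};\Omega_i|X_{2,i}Q_i)=I(X_{1,i};Y_{2,i}|X_{2,i}Q_i),$$

where the equality follows from (6). By (F3),

$$I(G_i;\Omega_+|A\Omega_i)=H(G_i|X_{1,i}Y_{2,i}Q_i)-H(G_i|V_iF_i)=I(V_i;G_i|X_{1,i}Y_{2,i}Q_i).$$

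Summing over $i$ gives

$$NR_1\lesssim\sum_i\big[I(X_{1,i};Y_{2,i}|X_{2,i}Q_i)-I(V_i;G_i|X_{1,i}Y_{2,i}Q_i)\big]. \tag{16}$$

### E. The second bound on $R_1$

By Fano's inequality, secrecy and (F1),

$$\begin{aligned}
NR_1&\lesssim I(M_1;S_2Y_2^N|Z^N)\le I(S_1B^N;S_2Y_2^N|Z^N)\\
&=H(B^N|Z^N)-H(E^N|S_2Y_2^NZ^N)+I(S_1;F^N|B^NZ^N)\\
&=\Gamma-H(F^N|S_1B^NZ^N),
\end{aligned}\tag{17}$$

where $\Gamma=H(\Omega^N|Z^N)-H(E^N|S_2Y_2^NZ^N)$.

For the last term of (17), apply the chain rule backwards and add $G^{i-1}$ to the conditioning:

$$H(F^N|S_1B^NZ^N)\ge\sum_i H(F_i|V_iZ^N)=\sum_i H(F_i|V_iZ_i'). \tag{18}$$

To justify the equality, note first that all $Z_t''$, and all $Z_t'$ with $t>i$, are generated from $V_i$ by independent noise. For $t<i$, the pair $(f_t,z_t')$ occurs in (14) only in $\alpha(x_{1,t},c_t,f_t,g_t)\,p(z_t'|c_t,f_t)$, and $V_i$ fixes the other arguments of this factor. These earlier pairs are therefore independent of the remaining variables given $V_i$.

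Next we show that

$$\Gamma\le\sum_i\big[H(\Omega_i|Z_iQ_i)-H(E_i|X_{2,i}C_iZ_i''Q_i)\big]. \tag{19}$$

In case (b), $E$ is constant and (19) follows from the chain rule. In case (a), rewrite $\Gamma$ as

$$\Gamma=I(S_2;\Omega^NZ^N)+H(Y_2^NZ^N|S_2)-H(Z^N).$$

By (14), the posterior law of $S_2$ given $(\Omega^N,Z^N)$ is a product over the blocks, and its $j$-th factor depends only on $\mathbf B(j)$. Since $\mathbf X_2(j)$ is independent of $\mathbf Z^{j-1}$,

$$I(S_2;\Omega^NZ^N)=\sum_j I(\mathbf X_2(j);\mathbf B(j))\le\sum_j I(\mathbf X_2(j);\boldsymbol\Omega(j)\mathbf Z(j)|\mathbf Z^{j-1}).$$

The other two terms satisfy

$$H(Y_2^NZ^N|S_2)\le\sum_j H(\mathbf Y_2(j)\mathbf Z(j)|\mathbf X_2(j)\mathbf Z^{j-1}),\qquad H(Z^N)=\sum_j H(\mathbf Z(j)|\mathbf Z^{j-1}).$$

Combining these relations gives

$$\Gamma\le\sum_j\big[H(\boldsymbol\Omega(j)|\mathbf Z^{j})-H(\mathbf E(j)|\mathbf X_2(j)\mathbf Y_2(j)\mathbf Z^{j})\big].$$

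The first entropy is at most the sum of $H(\Omega_i|Z_i)$ over block $j$. For the second, stop (14) at the end of block $j$. No encoder has yet read the outputs of that block, so each of its variables $e_i$ occurs only in $\beta(x_{2,i},c_i,e_i)\,p(z_i''|c_i,e_i)$. The second entropy therefore equals the sum of $H(E_i|X_{2,i}C_iZ_i'')$ over the block. This proves (19).

From (17)–(19),

$$NR_1\lesssim\sum_i\big[H(\Omega_i|Z_iQ_i)-H(E_i|X_{2,i}C_iZ_i''Q_i)-H(F_i|V_iZ_i')\big]. \tag{20}$$

### F. Single-letter form

For each $i$, build a distribution of the form required in (7) from the law of $(Q_i,X_{1,i},X_{2,i})$, the channel $W$, and the kernel

$$p(v|q,x_1,c,g)=\Pr\{V_i=v\mid Q_i=q,\ X_{1,i}=x_1,\ C_i=c,\ G_i=g\}.$$

This distribution reproduces the true law of $(Q_i,X_{1,i},X_{2,i},Y_{1,i},Y_{2,i},Z_i)$. By (F2), it also reproduces the true law of $(Q_i,X_{1,i},C_i,F_i,G_i,V_i,Z_i')$. Each term of (15), (16) and (20) is determined by one of these two marginals. Add a uniform time index to $Q$ and use (13). The three bounds then become those of (7), up to $o(1)$.

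It remains to bound the alphabets. For fixed $q$, the variable $V$ enters only through

$$H(G|X_1Y_2V,Q=q)\qquad\text{and}\qquad H(F|X_1VCZ',Q=q).$$

Both are averages over $v$ of continuous functions of $p(x_1,c,g|q,v)$. By Carathéodory's theorem, $|\mathcal X_1||\mathcal C||\mathcal G|+2$ values of $V$ suffice to preserve them together with $p(x_1,c,g|q)$. Four values of $Q$ then preserve the three right sides of (7).

The resulting set of distributions is compact, so every achievable pair lies in $\mathcal R^*$. This proves (a) and the first claim of (b). Finally, if $F$ is constant then $Y_2=C$, and the class in (b) contains every adaptive code. ∎
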